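# A Sharp Cubic Lower Bound for the Variational Gap of Riemannian Denoising Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case dependence on dimension of the variational gap of Riemannian Denoising Diffusion Probabilistic Models (RDDPMs). These models, introduced by Liu, Zhang, Schütte and Li, replace geodesics by a projection onto a level set. We study them with zero forward drift and with the nearby root of the projection equation. The manifolds have large dimension $d$ and reach at least $\tau$, the time horizon is $T\ge\tau^2/d$, and there are $N\le e^d$ steps, each of variance at most a small multiple of $\tau^2/d$. For each such $T$ and $N$ we construct an algebraic manifold on which the gap is at least $c\,d^3T^2/(\tau^4N)$. This holds for every data distribution, schedule, prior and network, even if the reverse covariances are learned within a factor of two of the forward ones. We prove a matching upper bound on every manifold of reach at least $\tau$, for smooth positive densities with Fisher information at most $d^3T/\tau^4$ and relative entropy at most $d^{3/2}T/\tau^2$. Thus, at fixed $T/\tau^2$, order $d$ steps make the projection solvable, while order $d^3$ steps are needed in the worst case to make the training bound tight.

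## 1. Introduction

Denoising diffusion models [12] generate data by learning to reverse a Markov chain. They are trained on an upper bound for the negative log-likelihood. The excess of this bound over the entropy of the data, which we call the variational gap, controls the error of both the generated samples and the generated paths. Part of the gap survives perfect training, because the reverse transitions are confined to a Gaussian family.

When the data satisfy constraints, the chain has to move on a manifold. Riemannian score-based models [9] achieve this with the exponential map. The RDDPMs of Liu, Zhang, Schütte and Li [13] instead take a Gaussian tangent step and project it back along the normal space at the starting point. This needs only the constraint function and its Jacobian. It is shown in [13] that the training loss becomes a score-matching loss as the number of steps $N$ tends to infinity. For finite $N$, the authors suggest weighing the failure rate of the projection against computational cost.

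Quantitative results are known in neighboring settings. In Euclidean space, nearly linearly many steps in the dimension suffice [2], and the discretization error is bounded by the step size times a relative Fisher information [8]. The path relative entropy can be of order $1/N$ with isotropic covariances [5], and it improves to $O(1/N^2)$ for bounded data when full covariances are learned [1]. On manifolds, Xu et al. [17] prove total variation bounds with an unspecified polynomial dependence on dimension. They use the exponential map and assume bounds on the curvature and two of its derivatives. Shkeir and Grafke [15] find the high-dimensional scaling of Metropolized projection schemes on spheres.

These results leave open how much it costs to give up geodesics on a general level set. In this work, we answer that question for RDDPMs with zero forward drift and the root selection of Section 2.2. For dimension $d$, reach $\tau$ and horizon $T$ in the range (4.1), and for steps of variance at most $c_0\tau^2/d$, our results are as follows.

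- **Lower bound.** On an explicit manifold depending on $T/N$, both the variational gap and the path relative entropy are at least $c\,d^3T^2/(\tau^4N)$. No data distribution, schedule or prior avoids this, and neither does learning full covariances within a factor of two. With geodesic steps, both quantities vanish for uniform data.
- **Upper bound.** On every manifold of reach at least $\tau$, the optimally trained RDDPM, started from the terminal law of the forward chain, attains this order for smooth positive data. The only additional terms involve the Fisher information and relative entropy of the data. No derivative of the curvature enters.
- **Sample quality.** With equal steps, covariances as above and a bounded mean displacement in the last step, the samples can be almost singular to a uniform target when $N\ll d^{3/2}T/(\tau^2\log d)$.

Our example adapts the oscillating potential that Chewi et al. [7] used for the Metropolis-adjusted Langevin algorithm; see also [4]. Here there is no potential. The oscillation is placed in the radius of a sphere, whose mean curvature amplifies it by a factor of order $d$. The upper bound uses the martingale property of the score, as in [2, 8], and a pairing of forward and backward increments in the spirit of [14].

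## 2. Background

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $H(\cdot|\cdot)$ for relative entropy, $\mathcal L$ for a law, and $\|\nu-\nu'\|_1=2\,\mathrm{TV}(\nu,\nu')$. The density of $\mathcal N(0,\sigma^2)$ on $\mathbb R$ is $\varphi_\sigma$.

### 2.1. Riemannian submanifolds

Let $\mathcal M\subset\mathbb R^n$ be a smooth, compact, connected regular level set of dimension $d$. Let $\mu$ be its uniform distribution; densities on $\mathcal M$ are taken with respect to $\mu$. Denote by $P_x$ the orthogonal projection onto $T_x\mathcal M$, and put $P_x^\perp=I-P_x$. If $\mathcal M$ has reach at least $\tau$, then for all $x,y\in\mathcal M$,

$$|P_x^\perp(y-x)|\le\frac{|y-x|^2}{2\tau},\qquad \|P_x-P_y\|\le\frac{|y-x|}{\tau}.\tag{2.1}$$

The first inequality is equivalent to the bound on the reach [10, Theorem 4.18]. The second follows from [3, Corollary 3].

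The map $y\mapsto P_x(y-x)$ is a diffeomorphism from $\{y\in\mathcal M:|y-x|<\tau/4\}$ onto an open set $\Omega_x\subset T_x\mathcal M$. Indeed, (2.1) makes its differential invertible. If two points have the same image, their difference $w$ is normal at $x$, and (2.1) gives $|w|\le|w|/2$.

Moreover, $|P_x(y-x)|\ge\frac78|y-x|$ on this domain. Hence $\Omega_x\cap B(0,\tau/8)$ is both open and closed in $B(0,\tau/8)$, and so $\Omega_x\supset B(0,\tau/8)$. We write $\phi_x:\Omega_x\to\mathcal M$ for the inverse map.

### 2.2. Riemannian denoising diffusion probabilistic models

The projection scheme of [13] looks for $y\in\mathcal M$ such that $y-x-v$ is normal at $x$. It leaves the choice of root to a numerical solver. We accept the root $\phi_x(v)$ when $v\in\Omega_x$, and otherwise resample $v$. We take the forward drift to be zero, as [13] does when the prior is uniform.

Starting from $x^{(0)}\sim q_0$, the forward process is

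$$x^{(k+1)}=\phi_{x^{(k)}}(V_k),\qquad V_k\sim\mathcal N(0,\sigma_k^2I)\text{ conditioned on }\Omega_{x^{(k)}}.$$

Let $q_k$ be the law of $x^{(k)}$. The reverse process starts from a prior $p_N$. From $y=x^{(k+1)}$ it moves to $\phi_y(v)$, where $v$ is drawn from

$$\gamma_{k,y}=\mathcal N\big(\sigma_k^2s_k(y),\Sigma_k(y)\big)\quad\text{on }T_y\mathcal M,$$

conditioned on $\Omega_y$. The functions $s_k$ and $\Sigma_k$ need only be measurable. The analysis in [13] uses $\Sigma_k=\sigma_k^2I$. We denote the law of the output by $p_\theta$.

Let $V_k'=P_{x^{(k+1)}}(x^{(k)}-x^{(k+1)})$, and let $\pi_{k,y}$ be its law under the forward process given $x^{(k+1)}=y$. The path relative entropy and the variational gap are

$$\mathrm{KL}_N=H(q_N|p_N)+\sum_{k=0}^{N-1}\mathbb E\,H\big(\pi_{k,y}\,|\,\gamma_{k,y}(\cdot|\Omega_y)\big),$$

$$\mathrm{Gap}_N=H(q_N|p_N)+\sum_{k=0}^{N-1}\mathbb E\,H(\pi_{k,y}\,|\,\gamma_{k,y}),$$

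where $y\sim q_{k+1}$ in the $k$-th term. They satisfy $H(q_0|p_\theta)\le\mathrm{KL}_N\le\mathrm{Gap}_N$.

The Jacobian of $y\mapsto P_x(y-x)$ is symmetric in $x$ and $y$ [13, 18]. Hence, for smooth positive $q_0$ and $\Sigma_k=\sigma_k^2I$,

$$\mathrm{Gap}_N=\mathbb E\Big[\log\frac{q_0(x^{(0)})}{p_N(x^{(N)})}+\Lambda-\sum_k\log(1-\epsilon_k)\Big],\qquad \Lambda=\sum_k\frac{|V_k'-\sigma_k^2s_k(x^{(k+1)})|^2-|V_k|^2}{2\sigma_k^2}.\tag{2.2}$$

Here $\epsilon_k$ is the resampling probability at $x^{(k)}$. This is exactly the training bound $\mathrm{Loss}^{(N)}+C^{(N)}$ of [13] minus the entropy of the data.

## 3. Construction

### 3.1. A corrugated product

Let $m=\lfloor d/2\rfloor$, $m'=d-m$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $1/\lambda$ be a positive integer with $m\lambda^2\le1/100$. For $u\in\mathbb T^m$, put

$$S(u)=\sum_{j=1}^m\cos(u_j/\lambda),\qquad \rho(u)=1-\lambda^2S(u),$$

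and define

$$\mathcal M_\lambda=\big\{(e^{\mathrm iu_1},\dots,e^{\mathrm iu_m},\rho(u)\omega):u\in\mathbb T^m,\ \omega\in\mathbb S^{m'}\big\}\subset\mathbb C^m\times\mathbb R^{m'+1}.$$

Since $\cos(u_j/\lambda)=\operatorname{Re}(e^{\mathrm iu_j})^{1/\lambda}$, this is a regular level set of a polynomial map.

Its reach is at least $1/10$. To see this, note that $|\rho-1|\le0.01$, $|\nabla\rho|\le0.1$ and $\|\nabla^2\rho\|\le1$. Join the parameters of $x$ and $y$ by a minimizing unit-speed geodesic of $\mathbb T^m\times\mathbb S^{m'}$, of length $l$. Its image has acceleration at most $3$, and $|y-x|^2\ge0.98(2l/\pi)^2\ge l^2/3$. Thus $|P_x^\perp(y-x)|\le\frac32l^2\le\frac92|y-x|^2$. We use $\tau=1/10$ on $\mathcal M_\lambda$ and obtain other values by scaling.

### 3.2. Forward process

Let $x=(u,\omega)$ and $y=(u',\omega')$ satisfy $|y-x|<1/40$. Write $t=u'-u$, and let $\vartheta$ be the angle between $\omega$ and $\omega'$. Then $|t|,\vartheta\le1/20$. We abbreviate $\rho=\rho(u)$ and $g=\nabla\rho(u)$, so that $g_j=\lambda\sin(u_j/\lambda)$. The symbols $\rho',g'$ denote the values at $u'$.

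The vector $P_x(y-x)$ is determined by its inner products $\zeta_j$ with $\partial x/\partial u_j$ and by its component $W$ along the sphere:

$$\zeta_j=\sin t_j-g_j(\rho-\rho'\cos\vartheta),\qquad W=\rho'(\omega'-\omega\cos\vartheta).\tag{3.1}$$

Before conditioning on $\Omega_x$, these are independent Gaussians with covariances $\sigma^2(I+gg^\top)$ and $\sigma^2I$.

To find the density of $y$, change variables from $(u',\omega')$ to $(u',W)$ and then to $(\zeta,W)$. The first Jacobian is $(\rho')^{m'}\cos\vartheta$. The second is $\det\big(\operatorname{diag}(\cos t_j)+gg'^\top/\cos\vartheta\big)$. The density of $(u',\omega')$ given $x$ is therefore proportional to

$$\exp\Big(-\frac1{2\sigma^2}\Big[|\zeta|^2-\frac{(g\cdot\zeta)^2}{1+|g|^2}+\rho'^2\sin^2\vartheta\Big]\Big)\,(\rho')^{m'}\Big(\cos\vartheta+\sum_j\frac{g_jg_j'}{\cos t_j}\Big)\prod_j\cos t_j.\tag{3.2}$$

Equation (3.1) shows where the cubic dependence comes from. Since $1-\cos\vartheta\approx m\sigma^2/2$, each of the $m$ angles receives an oscillating shift of about $m\sigma\lambda$ standard deviations. We will prove that this costs at least $c\,m(m\sigma\lambda)^2$ per step.

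### 3.3. Reverse process

Let $(\zeta',W')$ be the corresponding coordinates of $P_y(x-y)$, and define

$$X_j=\zeta_j'+g_j'\big(\rho'-\sqrt{1-|W'|^2}\big).$$

Exchanging $x$ and $y$ in (3.1) and using $\rho\cos\vartheta=\sqrt{\rho^2-|W'|^2}$, we obtain

$$|X_j-\sin(u_j-u_j')|\le2\lambda^3|S(u)|\le2m\lambda^3.\tag{3.3}$$

Suppose that a Gaussian on $T_y\mathcal M_\lambda$ has covariance eigenvalues in $[\sigma^2/2,2\sigma^2]$. Then the covariances of $(\zeta',W')$, of $\zeta'$, and of $\zeta'$ given $W'$ all have eigenvalues in $[\sigma^2/2,3\sigma^2]$.

## 4. Theoretical results

Fix a sufficiently small universal constant $c_0$ and a sufficiently large one $d_0$. We consider the range

$$d\ge d_0,\qquad T\ge\frac{\tau^2}{d},\qquad\frac{dT}{c_0\tau^2}\le N\le e^d.\tag{4.1}$$

A model is *admissible* if

$$\sum_k\sigma_k^2=T,\qquad 0<\sigma_k^2\le\frac{c_0\tau^2}{d},\qquad\tfrac12\sigma_k^2I\preceq\Sigma_k\preceq2\sigma_k^2I.$$

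The restriction on $\sigma_k$ has the order needed to make the projection solvable: on a sphere of radius $\tau$, there is no root when $|v|>\tau$.

**Theorem 4.1.** *Assume (4.1). There is a $d$-dimensional real algebraic manifold of reach at least $\tau$, depending only on $d$, $\tau$ and $T/N$, on which every data distribution and every admissible model satisfy*

$$\mathrm{Gap}_N\ge\mathrm{KL}_N\ge c\,\frac{d^3T^2}{\tau^4N}.$$

The next theorem shows that this order cannot be raised. Let $I(q_0)=\int|\nabla\log q_0|^2q_0\,d\mu$.

**Theorem 4.2.** *Assume (4.1). Let $\mathcal M$ have dimension $d$ and reach at least $\tau$, and let $q_0$ be smooth and positive. Take $\sigma_k^2=h=T/N$, $\Sigma_k=hI$ and $p_N=q_N$. If the $s_k$ minimize the training loss over all measurable vector fields, then*

$$\mathrm{Gap}_N\le Ch\Big(\frac{d^3T}{\tau^4}+I(q_0)+\frac{d^{3/2}}{\tau^2}H(q_0|\mu)\Big).$$

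A different prior adds $H(q_N|p_N)$ to the gap, and an imperfect network adds its excess training loss. Combining the two theorems gives the following corollary.

**Corollary 4.3.** *Assume (4.1). Consider all pairs $(\mathcal M,q_0)$ as in Theorem 4.2 with $I(q_0)\le d^3T/\tau^4$ and $H(q_0|\mu)\le d^{3/2}T/\tau^2$. Then, up to universal constants,*

$$\sup_{(\mathcal M,q_0)}\ \inf_{\text{admissible models}}\mathrm{Gap}_N\asymp\frac{d^3T^2}{\tau^4N},$$

*and the same holds for $\mathrm{KL}_N$.*

This cost is caused by the projection. If $\phi_x$ is replaced by the exponential map, the forward chain is reversible with respect to $\mu$, because the geodesic flow preserves speed and Liouville measure. For uniform data, $\pi_{k,y}$ is then exactly $\mathcal N(0,\sigma_k^2I)$, with the reversed final velocity in the role of $V_k'$.

A large gap need not imply poor samples. Our last result concerns the samples directly.

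**Theorem 4.4.** *Let $d\ge d_0$ and $d^{-3/2}\le\sigma^2/\tau^2\le c_0/d$. There is a $d$-dimensional real algebraic manifold of reach at least $\tau$ with the following property. Every reverse process whose last step has $\sigma_0=\sigma$, $\frac12\sigma^2I\preceq\Sigma_0\preceq2\sigma^2I$ and $\sigma^2|s_0|\le\tau/16$ satisfies*

$$\mathrm{TV}(\mu,p_\theta)\ge1-4\exp\Big(-\frac{c\,d^3\sigma^4}{\tau^4\log^2d}\Big).$$

With equal steps $\sigma^2=T/N$, the right-hand side tends to one when $N=o\big(d^{3/2}T/(\tau^2\log d)\big)$.

The three theorems are proved in Appendices A, B and C.

## 5. Conclusion

We have shown that, in the range (4.1), the worst-case geometric cost of the projection scheme in the variational bound is $\Theta(d^3T^2/(\tau^4N))$. In particular, a negligible solver failure rate does not certify that $N$ is large enough.

The hard manifold depends on the step size and has large derivatives of curvature, so better bounds remain possible under stronger smoothness assumptions. We have not treated forward drifts adapted to the corrugation. We also do not claim that the exponent $3/2$ for sample quality is sharp.

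## Appendix A. Proof of the lower bound

We use a special case of [6, Theorem 1]. If a Gaussian vector $Y\sim\gamma$ has covariance $\Sigma\preceq6\operatorname{diag}(\Sigma)$, then

$$\mathbb E\,e^{\sum_jF_j(Y_j)}\le\prod_j\big(\mathbb E\,e^{6F_j(Y_j)}\big)^{1/6}.\tag{A.1}$$

By the variational formula for relative entropy, the marginals of any law $\nu$ then satisfy $\sum_jH(\nu_j|\gamma_j)\le6H(\nu|\gamma)$. This applies to the Gaussians of Section 3.3.

**Proof of Theorem 4.1.** By scaling, take $\tau=1/10$. We prove the following one-step estimate, for a universal constant $K\ge10$.

Let $\lambda\ge e^{-d}$ and $K^2\lambda^2\le\sigma^2\le c_0/d$. Let $x$ have any law on $\mathcal M_\lambda$, and let $y$ result from one forward step of variance $\sigma^2$. Put $\pi_y=\mathcal L(P_y(x-y)|y)$. Then, for any Gaussians $\gamma_y$ with covariance eigenvalues in $[\sigma^2/2,2\sigma^2]$,

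$$G:=\mathbb E\,H\big(\pi_y\,|\,\gamma_y(\cdot|\Omega_y)\big)\ge c\,m^3\sigma^2\lambda^2.\tag{A.2}$$

To deduce the theorem, take $\lambda=1/\lceil K\sqrt{2N/T}\rceil$. By (4.1), $\lambda\ge e^{-d}$, $m\lambda^2\le1/100$ and $\lambda^2\asymp T/N$. The steps with $\sigma_k<K\lambda$ contribute at most $T/2$ to $\sum_k\sigma_k^2$. Summing (A.2) over the other steps gives $\mathrm{KL}_N\ge c\,m^3\lambda^2T$, as required.

To prove (A.2), put

$$\Delta=1-\sqrt{1-m'\sigma^2},\qquad\varepsilon=\frac{\lambda\Delta}{\sigma}\asymp m\sigma\lambda,\qquad\kappa=\sqrt{G/m}+m\lambda^2+\frac{\varepsilon}{\sqrt m}.$$

We will show that $\varepsilon\le C\kappa$, with $C$ independent of $K$. Since $m\lambda^2\le C\varepsilon/K$, this gives (A.2) once $K$ and $d_0$ are large. We may assume $G\le m$.

Two preliminary estimates are needed. First, by the Gaussian tail bound and $\lambda\ge e^{-d}$, there is a universal $C_1$ with

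$$\mathbb P\big(|t|+\vartheta>C_1\sigma\sqrt m\big)\le\lambda^2.\tag{A.3}$$

The radius $C_1\sigma\sqrt m$ is as small as we wish when $c_0$ is small. Second, let $D=|1-\cos\vartheta-\Delta|$. We have $\sin\vartheta=|W|/\rho'$, and $|W|^2/\sigma^2$ is a $\chi^2_{m'}$ variable conditioned on an event of probability at least $1/2$. Hence

$$\frac\lambda\sigma\,\mathbb ED\le C\frac\lambda\sigma\big(\sigma^2\sqrt m+m\lambda^2\big)\le C\kappa.\tag{A.4}$$

*Step 1: the forward kernel of one angle.* For $u,z\in\mathbb T$, define

$$\mathsf k(u,z)=\varphi_\sigma\big(\sin(z-u)-\varepsilon\sigma\sin(u/\lambda)\big)\cos(z-u)\,\mathbf 1_{\{|z-u|<\pi/2\}}.\tag{A.5}$$

Let $y_{-i}$ consist of $\omega'$ and all $u_j'$ with $j\ne i$. We claim that, for each $i$,

$$\mathbb E\,\big\|\mathcal L(u_i'|x,y_{-i})-\mathsf k(u_i,\cdot)\big\|_1\le C\kappa.\tag{A.6}$$

By (A.3), at a cost $C\lambda^2$ we may restrict to $|t_{-i}|+\vartheta\le C_1\sigma\sqrt m$ and $|t_i|\le C_1\sigma\sqrt m$. On this product set the formula (3.2) applies, and $|\zeta|\le C\sigma\sqrt m$.

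Fix $x$ and $y_{-i}$, and compare the logarithm of (3.2) at $t_i$ with its value at $t_i=0$. The radius $\rho'$ changes by at most $2\lambda^2$, and $|g|\le\lambda\sqrt m$. This has the following consequences.

- The terms $m'\log\rho'$ and $\rho'^2\sin^2\vartheta/\sigma^2$ change by at most $Cm\lambda^2$.
- The vector $\zeta_{-i}$ changes by at most $2\lambda^3\sqrt m$. So $|\zeta_{-i}|^2/\sigma^2$ changes by at most $Cm\lambda^2$.
- The number $g\cdot\zeta$ has size at most $Cm\lambda\sigma$ and changes by at most $\lambda|t_i|+2m\lambda^4$. So $(g\cdot\zeta)^2/\sigma^2$ changes by at most $Cm\lambda^2(1+|t_i|/\sigma)$.
- The logarithm of $\cos\vartheta+\sum_jg_jg_j'/\cos t_j$ changes by at most $C\lambda^2$.

Finally, (3.1) gives

$$\zeta_i=\sin t_i-\varepsilon\sigma\sin(u_i/\lambda)+O(\sigma\kappa_1),\qquad\kappa_1:=m\lambda^2+\lambda D/\sigma\le1.$$

The restricted conditional density is thus proportional to $\mathsf k(u_i,\cdot)e^R$, with $|R|\le C\kappa_1(1+|t_i|/\sigma)$. Since $\mathsf k$ has Gaussian tails at scale $\sigma$, we get $\int\mathsf k\,|e^R-1|\le C\kappa_1$. The mass of $\mathsf k$ on the restricted interval is $1-O(\lambda^2)$. Normalizing and using (A.4) proves (A.6).

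*Step 2: removing the conditioning from the reverse kernel.* Call $y$ *good* if the mean $a$ of $\gamma_y$ satisfies $|a|\le\tau/16$. In that case $\gamma_y(\Omega_y)\ge1-e^{-c/\sigma^2}\ge1-\lambda^4$. Therefore

$$\mathbb E\big[H(\pi_y|\gamma_y)\mathbf 1_{\text{good}}\big]\le G+2\lambda^4.\tag{A.7}$$

If $y$ is not good, let $B_0=B(0,\tau/256)$ and $w=\tau a/(16|a|)$. Then $B_0+w\subset\Omega_y$. With $\Sigma$ the covariance of $\gamma_y$, we have for $v\in B_0$

$$\log\frac{\gamma_y(v+w)}{\gamma_y(v)}=w^\top\Sigma^{-1}(a-w/2-v)\ge\frac{|w|^2}{4\sigma^2}-\frac{2|w||v|}{\sigma^2}\ge\frac{|w|^2}{8\sigma^2}.$$

Hence $\gamma_y(B_0|\Omega_y)\le e^{-c/\sigma^2}$. If also $\pi_y(B_0)\ge1/2$, then $H(\pi_y|\gamma_y(\cdot|\Omega_y))\ge c/\sigma^2-\log2\ge m$. By (A.3), $\mathbb P(\pi_y(B_0)<1/2)\le2\lambda^2$. It follows that

$$\mathbb P(y\text{ is not good})\le G/m+2\lambda^2\le C\kappa.\tag{A.8}$$

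*Step 3: the reverse kernel of one angle.* Let $\gamma^i_y$ and $\gamma^i_{y,W'}$ be the marginal and conditional laws of $\zeta_i'$ under $\gamma_y$. Apply the entropy form of (A.1) to $\zeta'$, and to $\zeta'$ given $W'$. The chain rule, Pinsker's inequality, (A.7) and (A.8) give

$$\frac1m\sum_i\mathbb E\Big[\|\mathcal L(\zeta_i'|y)-\gamma^i_y\|_1+\|\mathcal L(\zeta_i'|y,W')-\gamma^i_{y,W'}\|_1\Big]\le C\kappa.$$

Fix an index $i$ whose summand is at most $C\kappa$.

The difference $X_i-(\zeta_i'+g_i'\Delta)$ is a function of $(y,W')$ of size at most $C\lambda(D+m\lambda^2)$. A shift by $s$ moves $\gamma^i_{y,W'}$ by at most $C|s|/\sigma$ in $\|\cdot\|_1$. Given $(y,W')$, the laws of $X_i$ and $\zeta_i'+g_i'\Delta$ therefore differ by at most

$$2\|\mathcal L(\zeta_i'|y,W')-\gamma^i_{y,W'}\|_1+C\lambda(D+m\lambda^2)/\sigma.$$

Average over $W'$ and use (A.4). We obtain functions $b(y)$ and $\beta(y)^2\in[\sigma^2/2,3\sigma^2]$ with

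$$\mathbb E\,\big\|\mathcal L(X_i|y)-\mathcal N(b(y),\beta(y)^2)\big\|_1\le C\kappa.\tag{A.9}$$

*Step 4: reduction to the circle.* Fix a value of $y_{-i}$ for which both (A.6) and (A.9) hold conditionally, with a larger $C$. Then $b$ and $\beta$ are functions of $z=u_i'$. Let $f=\mathcal L(u_i|y_{-i})$, and define $\Pi$, $\Gamma_z$ and $\bar e$ as in Lemma A.1 below. We have

$$\bar e=\sup\int\Big[\psi_z(u)-\int\psi_z\Gamma_z\Big]\Pi(du,dz),$$

where the supremum is over measurable families of the test functions in that lemma.

By (A.6), replacing $\Pi$ with $\mathcal L(u_i,u_i'|y_{-i})$ costs $C\kappa$. Under this law, $\psi_z(u_i)=\tilde\psi_z(\sin(u_i-z))$, where $\tilde\psi_z(s)=\psi_z(z+\arcsin s)$ is extended by zero and is $2/\lambda$-Lipschitz. By (3.3), replacing the argument with $X_i$ costs $4m\lambda^2$. Since $\int\psi_z\Gamma_z=\int\tilde\psi_z\,d\mathcal N(b,\beta^2)$, what remains is at most $C\kappa$ by (A.9).

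Thus $\bar e\le C\kappa$, and Lemma A.1 gives $\varepsilon\le C\kappa$. ∎

It remains to prove the one-dimensional lemma. Its proof compares the posteriors at two nearby observations. The unknown law $f$ cancels from their ratio, which is why Theorem 4.1 holds for all data.

**Lemma A.1.** *Let $0<\varepsilon\le1$ and $10\lambda\le\sigma\le c$, and let $\mathsf k$ be given by (A.5). For a probability measure $f$ on $\mathbb T$, disintegrate*

$$\Pi(du,dz):=f(du)\,\mathsf k(u,z)\,dz=\Pi_z(du)\,\nu(z)\,dz,$$

*where the $\Pi_z$ are probability measures. Given measurable $b(z)$ and $\beta(z)^2\in[\sigma^2/2,3\sigma^2]$, put*

$$\Gamma_z(u)=\varphi_{\beta(z)}\big(\sin(u-z)-b(z)\big)\cos(u-z)\,\mathbf 1_{\{|u-z|<\pi/2\}}.$$

*Let $e(z)$ be the supremum of $\int\psi\,d\Pi_z-\int\psi\,\Gamma_z$ over all $1/\lambda$-Lipschitz $\psi$ with $|\psi|\le1$ and support in $\{|u-z|\le1\}$. Then*

$$\bar e:=\int e(z)\nu(z)\,dz\ge c\,\varepsilon.$$

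**Proof.** Draw $U\sim f$, and then draw $Z,Z'$ independently from the normalization of $\mathsf k(U,\cdot)$. The law of $(U,Z)$ is at most $2\Pi$, and $\mathbb P(\sigma\le Z'-Z\le2\sigma)\ge c$. For $L\ge1$, Markov's inequality gives

$$\mathbb P\big(\Pi_Z(|u-Z|>L\sigma)>\tfrac12\big)\le C/L^2,\qquad\mathbb P\big(e(Z)>L\bar e\big)\le2/L.$$

For a large universal $L$, we can therefore find $z,z'$ with

$$\sigma\le z'-z\le2\sigma,\qquad e(z),e(z')\le L\bar e,\qquad\Pi_z(J),\Pi_{z'}(J)\ge\tfrac12,$$

where $J=[z-(L+2)\sigma,z+(L+2)\sigma]$.

We may assume $L\bar e\le1/4$. Test with a function equal to one on $J$ and supported on the doubled interval. This shows that $\Gamma_z$ and $\Gamma_{z'}$ give the doubled interval mass at least $1/4$. Hence $|b(z)|,|b(z')|\le C\sigma$, and $\Gamma_z,\Gamma_{z'}\asymp1/\sigma$ on $J$.

On $J$ we have $\Pi_{z'}=w\,\Pi_z$, where

$$w(u)=\frac{\nu(z)\,\mathsf k(u,z')}{\nu(z')\,\mathsf k(u,z)}.$$

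The ratio of the kernels is bounded above and below on $J$, and both measures give $J$ a mass in $[1/2,1]$. So $w\asymp1$ on $J$, and differentiation gives $|w'|\le C/\lambda$. For any $1/\lambda$-Lipschitz $\psi$ supported in $J$ with $|\psi|\le1$, testing with $\psi w$ at $z$ and with $\psi$ at $z'$ yields

$$\Big|\int\psi\,(w\Gamma_z-\Gamma_{z'})\Big|\le Ce(z)+e(z')\le C\bar e.\tag{A.10}$$

The cosine factors cancel from $w\Gamma_z/\Gamma_{z'}$. Expanding the Gaussian exponents gives $w\Gamma_z/\Gamma_{z'}=e^{A+Q}$ on $J$, where $A$ is a real trigonometric polynomial of degree at most two and

$$Q(u)=\varepsilon\sin(u/\lambda)\,\frac{\sin(z'-u)-\sin(z-u)}{\sigma}.$$

The last fraction is at least $1/2$ on $J$.

Either $A$ vanishes identically or it has at most four zeros. Hence there are a sign $\varsigma$ and a subinterval of $J$, of length at least $\sigma$, on which $\varsigma A\ge0$. Consider the complete half-periods in this subinterval on which $\varsigma\sin(u/\lambda)\ge0$. Since $\sigma>3\pi\lambda$, their total length is at least $c\sigma$.

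Let $\psi=\varsigma\sin(u/\lambda)$ on these half-periods and $\psi=0$ elsewhere. On its support, $\varsigma(e^{A+Q}-1)\ge c\,\varepsilon\psi$. The left-hand side of (A.10) is then at least $c\,\varepsilon\int\psi^2\Gamma_{z'}\ge c\,\varepsilon$. ∎

## Appendix B. Proof of the upper bound

For a Gaussian $\gamma$ with covariance $hI$, we use the logarithmic Sobolev inequality [11] and a consequence of the transport inequality [16]:

$$H(\nu|\gamma)\le\frac h2\int\Big|\nabla\log\frac{d\nu}{d\gamma}\Big|^2d\nu,\qquad\Big|\int F\,d(\nu-\gamma)\Big|\le\operatorname{Lip}(F)\sqrt{2hH(\nu|\gamma)}.$$

**Proof of Theorem 4.2.** By scaling, take $\tau=1$. The gap differs from the loss by a constant, so it suffices to exhibit one choice of the $s_k$.

Let $\gamma=\mathcal N(0,hI)$ on each tangent space. Let $r=C_2\sqrt{dh}$, with $C_2\ge1$ so large that $\alpha:=\gamma(|v|>r)\le e^{-20d}$. By (4.1), $r$ is small and $1/h\le e^{2d}$, so $\alpha\le h^{10}$. Put

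$$B=r^3/h,\qquad\eta=hB^2\asymp d^3h^2.$$

*Step 1: a smooth version of the chain.* Let $\chi(v)=\chi_0(|v|/r)^2$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[0,1]$ and vanishes on $[2,\infty)$. Let $Z=\int\chi\,d\gamma\ge1-\alpha$.

In Steps 1–4 the tangent increments are drawn from $\tilde\gamma=\chi\gamma/Z$. This modified chain starts from $q_0$, moves by at most $3r$ in a step, and has smooth positive marginal densities $f_k$. Define

$$\mathcal E(x,y)=\frac{|P_y(x-y)|^2-|P_x(y-x)|^2}{2h},\qquad\ell(x,y)=\log\chi(P_x(y-x)).$$

The function $\mathcal E$ is the Metropolis log-ratio of the projected random walk for a uniform target; see [15, 18]. By the symmetry of the Jacobian,

$$f_{k+1}(y)\,\pi_{k,y}(v)=Z^{-1}\gamma(v)f_k(x)e^{\mathcal E(x,y)+\ell(x,y)},\qquad x=\phi_y(v).\tag{B.1}$$

We regard tangential gradients as vectors in $\mathbb R^n$. Both $\mathcal E$ and $\mathbf e=\nabla_x\mathcal E+\nabla_y\mathcal E$ are antisymmetric in $(x,y)$. By Lemma B.1 below, $|\mathcal E|\le Cr^4/h$ and $|\mathbf e|\le CB$. Since $|\nabla\chi|^2/\chi\le Cr^{-2}\mathbf 1_{\{|v|>r\}}$, we also have

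$$\mathbb E\big(|\nabla_x\ell|^2+|\nabla_y\ell|^2\big)\le C\alpha/r^2\le Cr^4B^2.$$

Write $\mathcal E_k,\mathbf e_k$ for the values at $(x,y)=(x^{(k)},x^{(k+1)})$, and set

$$M_k=\nabla\log f_k(x^{(k)}),\quad I_k=\mathbb E|M_k|^2,\quad J_k=\mathbb E|M_{k+1}-M_k|^2,\quad H_k=H(f_k|\mu).$$

We choose $s_k(y)=h^{-1}\mathbb E[V_k'|y]$. Finally, put

$$G_k=\mathbb E\,H\big(\pi_{k,y}|\mathcal N(hs_k(y),hI)\big),\qquad D_k=\mathbb E\,H(\pi_{k,y}|\gamma)=G_k+\tfrac h2\mathbb E|s_k|^2.$$

*Step 2: two score identities.* Integrate (B.1) over $v$ and differentiate in $y$, transporting $v$ in parallel. Parallel transport preserves $\gamma$, so Lemma B.1 gives

$$M_{k+1}=\mathbb E\big[P_y(M_k+\mathbf e_k)+R_k\,\big|\,y\big],\qquad\mathbb E|R_k|^2\le Cr^4(I_k+B^2).\tag{B.2}$$

Differentiating (B.1) in $v$ instead gives

$$\Xi_k:=\nabla_v\log(\pi_{k,y}/\gamma)=P_yM_k+R_k',\qquad\mathbb E|R_k'|^2\le C(B^2+r^4I_k).$$

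Integration by parts shows that $s_k=\mathbb E[\Xi_k|y]$. By the logarithmic Sobolev inequality,

$$G_k\le\tfrac h2\mathbb E|\Xi_k-s_k|^2\le\tfrac h2\mathbb E|\Xi_k-M_{k+1}|^2\le C(hJ_k+\eta+r^4hI_k).\tag{B.3}$$

The two identities also give $\mathbb E|s_k-M_{k+1}|^2\le C(B^2+r^4I_k)$. Hence

$$hI_{k+1}\le4D_k+C\eta+Cr^4hI_k.\tag{B.4}$$

*Step 3: entropy dissipation.* For any antisymmetric $F$ and $1\le k<N$,

$$\mathbb E[F_{k-1}+F_k\,|\,x^{(k)}=y]=\int F(\phi_y(v),y)\,(\pi_{k-1,y}-\tilde\gamma)(dv).\tag{B.5}$$

For $F=\mathcal E$, the integrand is $CB$-Lipschitz on $\{|v|\le3r\}$. Extend it to $T_y\mathcal M$ with the same Lipschitz constant and supremum norm. The transport inequality and $\|\tilde\gamma-\gamma\|_1\le2\alpha$ give

$$|\mathbb E(\mathcal E_{k-1}+\mathcal E_k)|\le C\big(\sqrt{\eta D_{k-1}}+\eta\big).$$

By (B.1),

$$D_k\le H_k-H_{k+1}+\mathbb E\,\mathcal E_k+2\alpha.\tag{B.6}$$

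Sum this over $k$ and pair consecutive terms $\mathcal E_k$. The two unpaired terms are at most $Cr^4/h\le CN\eta$, because $Nr^2\ge dT\ge1$. After absorbing the square roots, we obtain $\sum_kD_k\le2H_0+CN\eta$. Together with (B.4), this gives

$$\sum_{k<N}D_k+\sum_{k\le N}hI_k\le C(H_0+N\eta+hI_0).\tag{B.7}$$

*Step 4: increments of the score.* We claim that

$$\sum_kG_k\le C\big(N\eta+hI_0+\sqrt\eta\,H_0\big).\tag{B.8}$$

If $\eta\ge1$, this follows from $G_k\le D_k$ and (B.7). Suppose now that $\eta\le1$. Taking the inner product of (B.2) with $M_{k+1}$ yields

$$J_k=I_k-I_{k+1}+2\,\mathbb E[M_{k+1}\cdot\mathbf e_k]+2\,\mathbb E[M_{k+1}\cdot R_k].$$

The last term is at most $Cr^2(I_k+I_{k+1}+B^2)$. For the other cross term, we write

$$2\sum_{k=0}^{N-1}M_{k+1}\cdot\mathbf e_k=\sum_{k=0}^{N-1}(M_{k+1}-M_k)\cdot\mathbf e_k+\sum_{k=1}^{N-1}M_k\cdot(\mathbf e_{k-1}+\mathbf e_k)+M_0\cdot\mathbf e_0+M_N\cdot\mathbf e_{N-1}.$$

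The first sum has expectation at most $\frac12\sum_kJ_k+CNB^2$. The last two terms have expectation at most $I_0+I_N+CB^2$. For the second sum, (B.5) with $F=\mathbf e$ and Pinsker's inequality give

$$h\,\big|\mathbb E[M_k\cdot(\mathbf e_{k-1}+\mathbf e_k)]\big|\le ChB\sqrt{I_k(D_{k-1}+\alpha^2)}\le C\sqrt\eta\,(hI_k+D_{k-1}+\eta).$$

Since $r^2\le\sqrt\eta\le1$, these estimates and (B.7) show that

$$h\sum_kJ_k\le C\big(N\eta+hI_0+\sqrt\eta\,H_0\big).$$

Now (B.3) proves (B.8).

*Step 5: return to the original chain.* Let $\mathbb Q$ and $\tilde{\mathbb Q}$ be the original and modified path laws. The original increment law dominates $Z\tilde\gamma$. Hence $\mathbb Q=(1-\delta)\tilde{\mathbb Q}+\delta\mathbb Q'$ for some probability measure $\mathbb Q'$, with $\delta=1-Z^N\le N\alpha$.

Keep the drifts $s_k$ chosen above. Since $h|s_k|\le3r$, the variable $\Lambda$ in (2.2) satisfies $|\Lambda|\le N/h$. By (2.2) and (B.1),

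$$\mathrm{Gap}_N\le H_0-H(q_N|\mu)+\mathbb E_{\mathbb Q}\Lambda+2N\alpha,\qquad\sum_kG_k=H_0-H_N+\mathbb E_{\tilde{\mathbb Q}}\Lambda+NH(\tilde\gamma|\gamma).$$

The relative entropy of a two-component mixture is at least the weighted average of the relative entropies minus the binary entropy of the weights. Thus $H(q_N|\mu)\ge(1-\delta)H_N-2\sqrt\delta$. Also, (B.6) gives $H_N\le H_0+N/h$. Therefore

$$\mathrm{Gap}_N\le\sum_kG_k+\delta H_0+3\delta N/h+2\sqrt\delta+2N\alpha.$$

Since $N\le e^d$ and $1/h\le e^{2d}$, the additional terms are at most $hH_0+Ch^2$. The theorem follows from (B.8), because $N\eta\asymp hd^3T$ and $\sqrt\eta\asymp hd^{3/2}$. ∎

We finish with the geometric estimates used above.

**Lemma B.1.** *Let $\mathcal M$ have reach at least one, and let $x=\phi_y(v)$ with $|x-y|\le4r$, where $r$ is sufficiently small.*

1. *We have $|\mathcal E|\le Cr^4/h$ and $|\nabla_x\mathcal E|+|\nabla_y\mathcal E|\le Cr^3/h$.*
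2. *Let $w\in T_y\mathcal M$. Vary $x$ either by moving $v$ with velocity $w$, or by moving $y$ with velocity $w$ while transporting $v$ in parallel. In both cases $|\dot x|\le C|w|$, and*
$$|a\cdot(\dot x-w)|\le Cr^2|a||w|\quad\text{for all }a\in T_x\mathcal M.$$

**Proof.** By (2.1), the derivative of $P$ along a unit tangent vector has norm at most one. We have

$$2h\,\mathcal E=|P_x^\perp(y-x)|^2-|P_y^\perp(y-x)|^2.$$

Each of these two normal vectors has size $O(r^2)$. Their derivatives along unit tangent vectors at $x$ or $y$ have size $O(r)$, again by (2.1). This proves the first claim.

For the second claim, write $x=y+v+\mathbf n$ with $P_y\mathbf n=0$ and $|\mathbf n|\le Cr^2$. In the first variation, $P_y\dot x=w$. In the second, $P_y\dot v=0$ and $P_y\dot{\mathbf n}=-\dot P_y\mathbf n$, so $P_y\dot x=w+O(r^2|w|)$.

In both cases $\dot x\in T_x\mathcal M$, so $|P_y^\perp\dot x|\le4r|\dot x|$ and $|\dot x|\le C|w|$. Finally,

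$$a\cdot(\dot x-P_y\dot x)=P_y^\perp a\cdot P_y^\perp\dot x=O(r^2|a||w|).\qquad∎$$

## Appendix C. Proof of the bound on sample quality

**Proof of Theorem 4.4.** Take $\tau=1/10$ and the manifold $\mathcal M_\lambda$ with $\lambda=1/\lceil4\sqrt{\log d}/\sigma\rceil$. Put $\kappa=m'\lambda^2\asymp d\sigma^2/\log d$. We show that the event

$$A=\{S(u)<-\kappa m/20\}$$

has high probability under $\mu$ and low probability under $p_\theta$.

*The uniform distribution.* Under $\mu$, the density of $u$ is proportional to $\rho^{m'}\sqrt{1+|g|^2}$. Let $\mathbb E_0$ denote the uniform average on $\mathbb T^m$. Let $\nu$ have density $\prod_j\big(1-\frac\kappa2\cos(u_j/\lambda)\big)$ relative to it. Then $\mathbb E_\nu S=-\kappa m/4$ and $\mathbb E_\nu S^2\le m+\kappa^2m^2/16$, and the relative entropy of $\nu$ is at most $\kappa^2m/8$.

The variational formula for entropy and the bound $\log\rho\ge-\lambda^2S-\lambda^4S^2$ give

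$$\log\mathbb E_0\,\rho^{m'}\ge\frac{\kappa^2m}4-\kappa^2\Big(1+\frac{\kappa^2m}{16}\Big)-\frac{\kappa^2m}8\ge\frac{\kappa^2m}{10}.$$

Outside $A$ we have $\rho^{m'}\le e^{\kappa^2m/20}$. Hence $\mu(A^c)\le2e^{-\kappa^2m/20}$.

*The generated distribution.* Fix the starting point $y$ of the last reverse step, and put

$$F_j(z)=\cos\big((u_j'+\arcsin z)/\lambda\big)\,\mathbf 1_{\{|z|\le1/2\}}.$$

When the projection succeeds, (3.3) gives

$$\Big|\sum_jF_j(X_j)-S\Big|\le4m\lambda^2|S|\le|S|/2.$$

So an output in $A$ requires both $\sum_jF_j(X_j)<-\kappa m/40$ and $|W'|\le1/40$.

We bound the probability of this under the unconditioned Gaussian $\gamma_{0,y}$. Given $W'$ with $|W'|\le1/40$, the vector $X$ is Gaussian with covariance eigenvalues in $[\sigma^2/2,3\sigma^2]$. The regression matrix of $\zeta'$ on $W'$ has norm at most $6$, and $\sigma^2|s_0|\le1/160$. Consequently each $X_j$ has conditional mean in $[-1/4,1/4]$.

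Let $\beta^2$ be the conditional variance of $X_j$. Consider the integral of $e^{\mathrm i\arcsin(z)/\lambda}$ against its density over $[-1/2,1/2]$. Move the contour up to height $\beta^2/(2\lambda)$, which is small for large $d$. In the resulting rectangle, $\operatorname{Im}\arcsin z\ge\frac12\operatorname{Im}z$.

At height $s$, the modulus of the integrand is therefore at most the real Gaussian density times $e^{-s/(2\lambda)+s^2/(2\beta^2)}$. The top side contributes at most $e^{-\beta^2/(8\lambda^2)}\le1/d$. The vertical sides contribute at most $e^{-c/\sigma^2}$. Thus

$$\big|\mathbb E[F_j(X_j)|W']\big|\le2/d\le\kappa/80,$$

where the last inequality uses $\sigma^2\ge\tau^2d^{-3/2}$.

By (A.1) and Hoeffding's lemma, the centered sum of the $F_j(X_j)$ has conditional moment generating function at most $\xi\mapsto e^{3m\xi^2}$. A deviation of $\kappa m/80$ therefore has probability at most $e^{-c\kappa^2m}$.

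Since $\gamma_{0,y}(\Omega_y)\ge1/2$ for every $y$, we obtain $p_\theta(A)\le2e^{-c\kappa^2m}$. The theorem follows from $\kappa^2m\asymp d^3\sigma^4/\log^2d$. ∎
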